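\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}

\title{The Complexity of Extremum Seeking with Persistent Random Geodesic Dithers in Negative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of geodesically convex costs when every measurement is displaced by a fresh random geodesic dither. The dither is uniform in a ball of radius $a\le1$ and is revealed only after the nominal point has been chosen. The goal is to do as well as the worst point within distance $a$ of a minimizer, which lies within distance $D$ of a known point. For fixed $n$ and $a$, this takes $O(\log D)$ measurements in $\R^n$. We prove that on the hyperbolic space $\Hy^n$ the optimal number is $\exp(\lfloor (n-1)/2\rfloor D+O(\sqrt D))$. The lower bound holds for all algorithms, even with exact derivatives of smooth strongly convex costs. The upper bound uses cost values only. We also determine the exponent when the dither is smaller than the target accuracy. For a class of bounded costs at fixed distance and fixed additive accuracy, the complexity is $O(n^2)$ in $\R^n$ and exponential in $n$ on $\Hy^n$. Finally, we prove a lower bound exponential in $D$ for positive definite matrices of order at least three.
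\end{abstract}

\section{Introduction}

Extremum seeking optimizes an unknown cost by perturbing a nominal input and measuring the response \cite{KW,TNM}. The perturbation, or dither, may be periodic or random \cite{MK}, and the loop may run in continuous time or on sampled data \cite{TP,KNTM}. In the classical schemes the dither is never switched off. Its amplitude then sets a natural level of performance: even a loop that sits at the minimizer keeps paying the cost of the points around it.

Taringoo, Dower, Ne\v{s}i\'c and Tan \cite{TDNT} carried this method to Riemannian manifolds by means of \emph{geodesic dithers}. The cost is measured at $\exp_x v$, where $x$ is the nominal point and $v$ is a small tangent vector. They proved local practical convergence, with an amplitude that is chosen small enough for the cost at hand. Related schemes use embeddings \cite{DSJE}, hybrid dynamics \cite{OP} or stochastic Lie brackets \cite{AKP}. Complexity bounds are known for zeroth order methods that select their own smoothing radius \cite{LBM,WTHWS}.

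This leaves open whether a dither of \emph{given} amplitude is as harmless on a manifold as it is in $\R^n$. The amplitude is given when excitation has to be maintained, or when the perturbation is an actuation error. We ask the question in the most favorable nonlocal setting, that of a geodesically convex cost on a Hadamard manifold, where there are no spurious local minima and no topological obstructions. We allow every algorithm, with unlimited memory and computation. The one restriction is that it cannot predict the next random dither.

When queries can be placed exactly, negative curvature has only a polynomial price. Let $D$ bound the distance to the minimizer. Hamilton and Moitra \cite{HM} proved a lower bound of order $D/\log D$ for noisy answers, and Criscitiello and Boumal \cite{CB22,CB23} extended it to exact answers. For Lipschitz costs on hyperbolic space, the dimension independent deterministic complexity at relative accuracy $\eps$ is now known to be of order $(1+D)/\eps^2$ \cite{Cr,Wu}. Cutting plane methods need a number of queries polynomial in $n$, $D$ and $\log(1/\eps)$, on hyperbolic space \cite{CMB} and on all locally symmetric spaces \cite{HS}.

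We show that a persistent random dither changes this picture. Let $a$ be the amplitude and let $R$ be the target radius, with $0<a\le R\le 1$. Our main result states that, in fixed dimension, the optimal number of measurements on $\Hy^n$ is
\[
\exp\Big(\Big\lfloor\frac{n-1}{2}\Big\rfloor\Delta\Big),\qquad \Delta=\max\{0,\ D-\log(R/a)\},
\]
up to a factor $e^{O(\sqrt\Delta)}$ and a polynomial in $D$ and $\log(1/R)$. So for $n\ge3$ a dither as large as the target forces an exponential search, however small both are. In odd dimensions the count is then essentially the square root of the volume of the ball that is searched. Polynomial complexity requires an amplitude exponentially small in $D$. We also prove a lower bound exponential in the dimension at a fixed distance, and one exponential in $D$ for positive definite matrices. To our knowledge these are the first exponential separations between Euclidean and geodesically convex optimization that are caused by perturbing the query point.

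Several ingredients have earlier sources. Placing the minimizer on a large sphere goes back to \cite{HM,CB22}, and totally geodesic submanifolds appear in the hard instances of \cite{CB23}. The ellipsoid method in recentered Klein charts is from \cite{CMB}, and cuts from cost values alone are from \cite{NY,Pr}. There are two new constructions. The first is a family of convex costs that agree exactly outside an exponentially thin set. The second is a search that branches when its ellipsoid has become thin in too many directions to be hit.

Section \ref{s2} collects the geometric tools. Section \ref{s3} defines the problem and gives the main theorem, and Section \ref{s4} treats high dimensions. Sections \ref{s5} and \ref{s6} discuss $\Hy^3$ and positive definite matrices. The longer proofs are in the appendices.

\section{Preliminaries}\label{s2}

The main symbols are listed in Table \ref{tab}. Unless stated otherwise, the constants $c,C,C_n$ are positive, depend only on the dimension, and may change from line to line.

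\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{cl}
\hline\hline
Symbol & Meaning\\ \hline
$(M,g)$, $o$ & Hadamard manifold and base point\\
$d$, $B(x,r)$ & Riemannian distance and closed ball\\
$\BB$, $\omega_n$ & closed unit ball of $\R^n$ and its volume\\
$f'$, $f''$ & derivatives of $f$ along a unit speed geodesic\\
$a$, $R$, $D$ & dither amplitude, target radius, distance bound\\
$k$ & $\lfloor (n-1)/2\rfloor$\\
$\Delta$ & $\max\{0,D-\log(R/a)\}$\\
$\Gamma$ & $D+\log(1/R)$\\ \hline
\end{tabular}
\end{table}

\subsection{Hadamard manifolds}
A Hadamard manifold is complete, simply connected and of nonpositive curvature. A function on it is \emph{convex} if it is convex along every geodesic, and \emph{strongly convex} if $f''$ has a positive lower bound. The distance to a closed convex set is convex and $1$-Lipschitz \cite{BH}.

\subsection{Hyperbolic space}
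We use the hyperboloid model of curvature $-1$, see \cite{Ra}:
\[
\Hy^n=\{x\in\R^{n+1}: x_0^2-x_1^2-\dots-x_n^2=1,\ x_0>0\},\qquad o=(1,0,\dots,0).
\]
In this model
\begin{equation}\label{hyp}
\cosh d(x,y)=x_0y_0-\sum_{i=1}^n x_iy_i,\qquad \exp_xv=\cosh|v|\,x+\sinh|v|\,\frac{v}{|v|}.
\end{equation}
Hence the restriction $f$ of any linear function satisfies $f''=f$.

The \emph{Klein chart} at $c\in\Hy^n$ is $K_c(\exp_c t\theta)=\tanh(t)\,\theta$, where $t\ge0$ and $\theta$ is a unit vector of $T_c\Hy^n\cong\R^n$. It maps geodesics to straight segments, and its line element satisfies
\begin{equation}\label{klein}
|dz|\le ds\le \frac{|dz|}{1-|z|^2}.
\end{equation}
Two consequences are used below. Hyperbolic volume dominates Lebesgue measure. Also,
\begin{equation}\label{ball}
B(x,\sigma)\subset B(c,t)\quad\Longrightarrow\quad K_c(B(x,\sigma))\supset K_c(x)+\sigma e^{-2t}\BB .
\end{equation}

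\subsection{Ellipsoids}
An ellipsoid is a set $E=z+A\BB$ with $A$ invertible.

\begin{lemma}[shallow cuts, {\cite[Section 3.3]{GLS}}]\label{shallow}
For $n\ge2$ there is $\vartheta_n<1$ such that, for every unit vector $\nu$, the set $\{z+A\xi:\xi\in\BB,\ \langle\xi,\nu\rangle\le 1/(2n)\}$ lies in an ellipsoid of volume at most $\vartheta_n\operatorname{vol}E$.
\end{lemma}

Replacing $E$ by this smaller ellipsoid is called a \emph{cut}.

\section{Extremum Seeking with Persistent Geodesic Dithers}\label{s3}

Throughout, $n\ge2$, $D\ge1$ and $0<a\le R\le1$.

\begin{definition}\label{alg}
An \emph{algorithm with dither amplitude $a$} proceeds as follows. At step $j$ it chooses a nominal point $x_j\in M$, as a measurable function of its past observations and of its own random choices. Then, conditionally on the past, $v_j$ is drawn uniformly from the ball of radius $a$ in $T_{x_j}M$. The algorithm observes the \emph{probe} $y_j=\exp_{x_j}v_j$ and the exact value $J(y_j)$. After at most $N$ steps it returns a point $\hat x\in M$.
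\end{definition}

An example is the sampled version of the loop of \cite{TDNT} with random dithers,
\begin{equation}\label{loop}
x_{j+1}=\exp_{x_j}\big(-\gamma J(y_j)\,v_j\big),\qquad\gamma>0.
\end{equation}
Filters, switching logic and additional dithers of the designer's choice can all be absorbed into the selection of $x_j$.

\begin{assumption}\label{as}
The cost $J:M\to\R$ is convex and has a minimizer $x^*\in B(o,D)$.
\end{assumption}

\begin{definition}
Put $J^*_R=\max_{B(x^*,R)}J$, and call a point $y$ \emph{successful} if $J(y)\le J^*_R$. The complexity $\NN_M(D,a,R)$ is the least $N$ for which some algorithm returns a successful point with probability at least $1/2$, for every pair $(J,x^*)$ satisfying Assumption \ref{as}.
\end{definition}

Success is weaker than entering $B(x^*,R)$, the goal in \cite{TDNT}. The relaxation is needed because a convex cost may have flat valleys. For $R=a$, success means doing as well as the worst probe of a loop placed at the minimizer.

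Our upper bounds rest on the fact that a cut can be made from imprecisely placed probes. Put $\mu=1/(8n)$ and $\delta=\mu^3/6$. Fix a finite set $\{b_i\}$ on the sphere of radius $\mu$ such that every point of that sphere is within $\delta$ of some $b_i$. The \emph{cells} of $E=z+A\BB$ are the sets $z+A(b_i+\delta\BB)$. They lie in $z+2\mu A\BB$.

\begin{lemma}\label{cut}
Let $J$ be convex on $\R^n$, or convex on $\Hy^n$ and read in a Klein chart. Suppose that $J$ has been measured at one point of each cell of $E$, and let $J_{\max}$ be the largest of these values. Then the measurements determine a cut of $E$ that retains every point of $E$ with cost less than $J_{\max}$.
\end{lemma}
\begin{proof}
See Appendix \ref{Acut}.
\end{proof}

In flat space this shows at once that the dither does no harm.

\begin{proposition}\label{flat}
$\NN_{\R^n}(D,a,R)\le C_n\log(2D/R)$.
\end{proposition}
\begin{proof}
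Start with $E=B(o,D+1)$. While all semiaxes of $E$ are at least $R$, aim at the center of each cell until a probe lands in it, and then cut. Each attempt lands with probability at least $\delta^n$. By Lemma \ref{shallow} there are at most $C_n\log(2D/R)$ cuts. As long as no probe is successful, Lemma \ref{cut} gives $E\supset B(x^*,R)$. So the procedure ends only after a successful probe. Stop after twice the bound on the expected number of measurements and return the best probe. Markov's inequality completes the proof.
\end{proof}

We turn to $\Hy^n$ with $n\ge3$. Since $2k+1\le n$, we may define
\[
u(x)=(x_1,\dots,x_{k+1}),\qquad w(x)=(x_{k+2},\dots,x_{2k+1}).
\]
The candidate minimizers and the reference cost $q^2$ are given by
\begin{equation}\label{ref}
p_\theta=(\cosh D,\ \sinh D\ \theta,\ 0,\dots,0),\quad\theta\in S^k,\qquad q^2=e^{-2D}x_0^2+R^{-2}|w|^2 .
\end{equation}
The next lemma moves the minimizer of $q^2$ from $o$ to $p_\theta$, and changes the cost only very near the subspace $\{w=0\}$.

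\begin{lemma}\label{hide}
Let $\eps=e^{-3D}/2$. For each $\theta\in S^k$ there is $J_\theta\in C^\infty(\Hy^n)$ such that
\begin{enumerate}
\item[(i)] $J_\theta''\ge J_\theta$ and $\eps\cosh d(\cdot,p_\theta)\le J_\theta\le q^2$;
\item[(ii)] $J_\theta=\eps\cosh d(\cdot,p_\theta)$ on $B(p_\theta,R)$;
\item[(iii)] $J_\theta=q^2$ outside the closed set $\Omega_\theta=\{y:|w(y)|\le Re^{7-d(y,p_\theta)}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{Ahide}.
\end{proof}

No choice of the nominal point gives a good chance of hitting $\Omega_\theta$.

\begin{lemma}\label{hit}
Fix $x\in\Hy^n$. Let $\theta$ be uniform on $S^k$, and let $v$ be an independent dither at $x$. Then
\[
\Pr(\exp_xv\in\Omega_\theta)\le\big(e^{13-D}R/a\big)^k,\qquad \Pr\big(d(x,p_\theta)\le2\big)\le e^{k(3-D)} .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{Ahit}.
\end{proof}

The main theorem states that this obstruction determines the complexity.

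\begin{theorem}\label{main}
Let $n\ge2$, $D\ge1$ and $0<a\le R\le1$. With $k$, $\Delta$ and $\Gamma$ as in Table \ref{tab},
\begin{equation}\label{bounds}
\tfrac12e^{k(\Delta-13)}-1\ \le\ \NN_{\Hy^n}(D,a,R)\ \le\ C_n\Gamma^2\,e^{k\Delta+C_n\sqrt\Delta}.
\end{equation}
For odd $n$ the term $C_n\sqrt\Delta$ can be deleted. The lower bound remains valid if the costs are smooth and strongly convex, and each measurement also reveals all derivatives of $J$ at the probe.
\end{theorem}
\begin{proof}
See Appendix \ref{Amain}.
\end{proof}

\begin{remark}
For fixed $n$ and $R=a$, the theorem gives $\NN_{\Hy^n}=\exp(kD+O(\sqrt D))$ as $D\to\infty$. This is subexponential for $n=2$ and exponential for $n\ge3$. For fixed $n\ge3$, the complexity is polynomial in $\Gamma$ if and only if $\Delta=O(\log\Gamma)$, that is, $a\le Re^{-D}\Gamma^{O(1)}$.
\end{remark}

\begin{remark}
The lower bound needs the dither to be unpredictable, since an algorithm can cancel a dither that it knows in advance. It therefore does not conflict with the local theorem of \cite{TDNT}. The costs $J_\theta$ become badly conditioned as $D$ grows. This alone does not make them hard, because with $a=Re^{-D}$ every convex cost is handled in $C_n\Gamma^2$ measurements.
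\end{remark}

\section{Extremum seeking in high dimensions}\label{s4}

The lower bound in \eqref{bounds} has no hidden dependence on $n$. It therefore also separates flat from curved space when the distance, the size of the cost and the accuracy are all fixed. We have not optimized the constants.

Fix $a\in(0,1]$ and put $\eps=e^{-45}/2$ and $L=2e^{34}/a^2$. Let $\mathcal C(M)$ be the class of smooth costs that have a minimizer in $B(o,15)$, satisfy $J''\ge\eps$ on $M$, and satisfy $0\le J\le L$ on $B(o,17)$. By convexity these costs are $L$-Lipschitz on $B(o,16)$.

\begin{theorem}\label{dim}
Consider the task of returning, for every $J\in\mathcal C(M)$ and with probability at least $1/2$, a point with $J(\hat x)\le J^*_a+\eps$.
\begin{enumerate}
\item[(i)] On $\R^n$, the loop \eqref{loop}, with projection onto $B(o,15)$ and averaging of the iterates, solves the task with $O(n^2)$ measurements. The implied constant depends only on $a$.
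\item[(ii)] On $\Hy^n$ with $n\ge3$, every algorithm with dither amplitude $a$ needs at least $\frac12e^{n-2}-1$ measurements, even if it observes all derivatives of $J$ at each probe.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{Adim}.
\end{proof}

Part (i) is the usual one point gradient argument \cite{NY,FKM}, included for comparison. Part (ii) shows that no modification of the loop carries this guarantee over to hyperbolic space.

\section{Example on $\Hy^3$}\label{s5}

Up to scaling, $\Hy^3$ is the space of $2\times2$ Hermitian positive definite matrices of determinant one. Here $k=1$, and Theorem \ref{main} gives
\[
\tfrac12e^{D-13}-1\le\NN_{\Hy^3}(D,R,R)\le C\Gamma^2e^{D},\qquad \NN_{\Hy^3}(D,Re^{-D},R)\le C\Gamma^2 .
\]
In $\R^3$ both quantities are $O(\log(2D/R))$.

The following picture explains the exponent. The candidates $p_\theta$ lie on a circle of radius $D$ in the totally geodesic plane $\{w=0\}$. A nominal point at distance $t$ from $o$ is near the ray leading to $p_\theta$ with probability of order $e^{-t}$. If it is, then $\Omega_\theta$ has thickness of order $Re^{t-D}$ there, and a dither of amplitude $R$ hits it with probability of order $e^{t-D}$. The product is $e^{-D}$ for every $t\in[0,D]$. In dimension $n$, the $n-1$ directions transverse to the ray are shared between these two effects, and an even split gives $\lfloor(n-1)/2\rfloor$.

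\section{Example on positive definite matrices}\label{s6}

Let $\PP_l$ be the manifold of real positive definite $l\times l$ matrices, with the metric $g_X(\xi,\xi)=\operatorname{tr}(X^{-1}\xi X^{-1}\xi)$ and base point $o=I$. This space contains flat planes, in which Lemma \ref{hide} has no direct analog. A modified construction still gives an exponential bound.

\begin{theorem}\label{spd}
For each $l\ge3$ there is $c>0$ such that, for all $D\ge2$ and $0<a\le R\le1$,
\[
\NN_{\PP_l}(D,a,R)\ge c\,\frac aR\,e^{cD}-1 .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{Aspd}.
\end{proof}

We do not determine the optimal exponent for $\PP_l$.

\section{Conclusion}

A persistent random dither does not affect the logarithmic complexity of convex optimization in $\R^n$. On $\Hy^n$ with $n\ge3$, and on positive definite matrices of order at least three, a dither as large as the target makes the complexity exponential in the distance to the minimizer. On $\Hy^n$ we found the exact exponent and its dependence on the amplitude. It remains open to find the exponent on other symmetric spaces, and to decide whether the factor $e^{O(\sqrt\Delta)}$ is needed in even dimensions.

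\appendix

\section{Proof of Lemma \ref{cut}}\label{Acut}

After an affine change of coordinates, $E=\BB$ and the measured points satisfy $|y_i-b_i|\le\delta$. Their convex hull contains $(\mu-2\delta)\BB$, as one sees from its support function. Let $J(y_j)=J_{\max}$, and let $\xi\in\BB$ be a point of the domain with $\langle\xi,b_j\rangle>4\mu^2$. Then
\[
\langle y_j,\xi-y_j\rangle\ge4\mu^2-\delta-(\mu+\delta)^2\ge2\mu^2,\qquad|\xi-y_j|\le2 .
\]
So the point $\tilde y=y_j-\frac{\mu^2}2(\xi-y_j)$ satisfies
\[
|\tilde y|^2\le(\mu+\delta)^2-\mu^4\le(\mu-2\delta)^2 .
\]
It lies in the convex hull of the $y_i$, so $J(\tilde y)\le J_{\max}$. The point $y_j$ is interior to the segment from $\tilde y$ to $\xi$, and this segment is a geodesic. Convexity gives $J(\xi)\ge J_{\max}$.

Thus every point of $E$ with cost less than $J_{\max}$ satisfies $\langle\xi,b_j/\mu\rangle\le4\mu=1/(2n)$, and Lemma \ref{shallow} applies. \qed

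\section{Proof of Lemma \ref{hide}}\label{Ahide}

Write $p=p_\theta$, $h=e^{3-d(\cdot,p)}$ and $s=\log(q/h)$. On $B(p,R)$ we have $x_0\le e^{D+1}$ and $|w|\le\sinh R\le2R$. Hence $q\le\sqrt{e^2+4}<e^2\le h$, and $s<0$ on this ball.

Choose a smooth function $\beta$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$ and equal to $1/2$ on $[4,\infty)$, with $0\le\dot\beta\le1/6$. The dot denotes the derivative in $s$. Define
\[
\phi(s)=\exp\Big(8-\int_s^4\frac{dt}{\beta(t)}\Big)\ \ (s>0),\qquad\phi(s)=0\ \ (s\le0),\qquad G=h^2\phi(s).
\]
Since $\beta(t)\le t/6$ for $t\ge0$, the function $\phi$ is continuous at $0$. Since $\beta\le1/2$, we have $\phi(s)\le e^{2s}$, with equality for $s\ge4$. So $G$ is continuous, $G\le q^2$, and $G=q^2$ where $s\ge4$. Moreover, $G$ is smooth where it is positive.

We claim that $G''\ge G$ where $G>0$. The function $q$ is the norm of a nonvanishing vector $V$ of linear functions. As $V''=V$, we get $q''\ge q$, that is, $(\log q)''\ge1-((\log q)')^2$. The function $\tau=\log h$ satisfies $\tau''\le0$ and $|\tau'|\le1$. With $Y=s'/\beta$ it follows that
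\[
s''\ge1-(\tau'+\beta Y)^2-\tau''.
\]
Using $1/\beta\ge2$ and $1-\beta-\dot\beta\ge1/3$, we obtain
\begin{align*}
\frac{G''}G&=2\tau''+\frac{s''}\beta-\dot\beta Y^2+(2\tau'+Y)^2\\
&\ge\Big(2-\frac1\beta\Big)\tau''+\frac{1-\tau'^2}\beta+4\tau'^2+2\tau'Y+(1-\beta-\dot\beta)Y^2\\
&\ge2+2\tau'^2+2\tau'Y+\tfrac13Y^2\ \ge\ 2-\tau'^2\ \ge\ 1 .
\end{align*}

Next let $F=\eps\cosh d(\cdot,p)$. By \eqref{hyp}, $F''=F$ and $F\le\eps e^Dx_0\le q^2/2$. Choose a smooth convex $\psi$ with $\psi(t)=1$ for $t\le1/2$ and $\psi(t)=t$ for $t\ge3/2$, and put
\[
J_\theta=\Phi(G,F),\qquad\Phi(G,F)=F\,\psi(G/F).
\]
For $F>0$ and $G\ge0$, the regularized maximum $\Phi$ is convex, homogeneous of degree one, and nondecreasing in both arguments.

On the open set $\{G<F/2\}$, which contains $B(p,R)$, we have $J_\theta=F$. At every other point $G>0$. Hence $J_\theta$ is smooth and (ii) holds. Where $G>0$,
\[
J_\theta''\ge\Phi_GG''+\Phi_FF''\ge\Phi_GG+\Phi_FF=J_\theta .
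\]
Also $F=\Phi(0,F)\le J_\theta\le\Phi(q^2,q^2/2)=q^2$. This proves (i). Outside $\Omega_\theta$ we have $q\ge|w|/R>e^4h$. There $G=q^2\ge2F$, so $J_\theta=q^2$, which is (iii). \qed

\section{Proof of Lemma \ref{hit}}\label{Ahit}

We first show that, for every $\lambda>0$,
\begin{equation}\label{small}
\Pr\big(|w(\exp_xv)|\le\lambda\big)\le(e^4\lambda/a)^k .
\end{equation}
Put $\xi=\tanh|v|\,v/|v|$, so that $\exp_xv=\cosh|v|\,(x+\xi)$. The event in \eqref{small} implies $|w(x)+W\xi|\le\lambda$, where $W$ is the restriction of $w$ to $T_x\Hy^n$. The gradients of the components of $w$ have Gram matrix $WW^*=I+w(x)w(x)^T\succeq I$. So the event confines the projection of $\xi$ onto a fixed $k$-dimensional subspace to a ball of radius $\lambda$.

Since $|\xi|\le a$, the vector $\xi$ then lies in a set of volume at most
\[
\omega_k\omega_{n-k}\lambda^ka^{n-k}\le2^{n/2}\omega_n\lambda^ka^{n-k}.
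\]
Here we used that a product of two unit balls lies in $\sqrt2\,\BB$. The Jacobian of $v\mapsto\xi$ is at least $(\cosh1)^{-(n+1)}$, so the density of $\xi$ is at most $(\cosh1)^{n+1}/(\omega_na^n)$. Finally $n\le4k$, $n+1\le5k$ and $4(\cosh1)^5<e^4$. This gives \eqref{small}.

Next, \eqref{hyp} gives
\[
e^{d(x,p_\theta)}\ge\cosh d(x,p_\theta)\ge\sinh D\,\big(x_0-\langle u(x),\theta\rangle\big).
\]
The Poisson kernel of $\Hy^{k+1}$ has mean one, which is the identity
\[
\mathbb E_\theta\,\big(x_0-\langle u,\theta\rangle\big)^{-k}=(x_0^2-|u|^2)^{-k/2}\qquad(x_0>|u|).
\]
For $x\in\Hy^n$ the right side is at most one. As $\sinh D\ge e^{D-1}$ for $D\ge1$,
\begin{equation}\label{poisson}
\mathbb E_\theta\,e^{-k\,d(x,p_\theta)}\le e^{k(1-D)} .
\end{equation}

If $\exp_xv\in\Omega_\theta$, then $|w(\exp_xv)|\le Re^{8-d(x,p_\theta)}$, because $|v|\le1$. Apply \eqref{small} for each $\theta$ and average with \eqref{poisson}. This proves the first claim. The second follows from \eqref{poisson} and Markov's inequality. \qed

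\section{Proof of Theorem \ref{main}}\label{Amain}

\subsection{The lower bound}\label{Alow}
The claim is empty if $k=0$ or $\Delta=0$, so assume both are positive. By Lemma \ref{hide}, $J_\theta$ is smooth and strongly convex, its minimizer is $p_\theta$, and $J_R^*=\eps\cosh R$. Since $\cosh1+1<\cosh2$,
\begin{equation}\label{near}
J_\theta(\hat x)\le J_R^*+\eps\quad\Longrightarrow\quad d(\hat x,p_\theta)\le2 .
\end{equation}

Fix an algorithm that uses at most $N$ measurements. Generate the dithers from independent uniform points of $a\BB$ by means of a global orthonormal frame. Run the algorithm on the reference cost $q^2$, which is itself smooth and strongly convex with minimizer $o$. Then draw $\theta$ uniformly, independently of this run.

Suppose that no probe of the reference run lies in $\Omega_\theta$. Then $J_\theta$ and $q^2$ agree near every probe. So the run on $J_\theta$ with the same random choices is identical, even if derivatives are observed.

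Apply Lemma \ref{hit} to each nominal point of the reference run, conditionally on the past, and to its output. The probability that the run on $J_\theta$ ends within distance $2$ of $p_\theta$ is at most
\begin{equation}\label{succ}
Ne^{k(13-\Delta)}+e^{k(3-D)}\le(N+1)\,e^{k(13-\Delta)} .
\end{equation}
By \eqref{near}, this must be at least $1/2$ for an algorithm that succeeds on every $J_\theta$. The lower bound follows.

\subsection{The algorithm}
Put
\[
m=\lfloor n/2\rfloor,\qquad C_0=\tfrac12\log(80n),\qquad r_*=\log(R/a),
\]
and note that $n-m-1=k$. Let $\rho\ge2C_0$ be a parameter, to be chosen at the end, and put $\eta=e^{-2\rho}$.

The procedure $\textsc{Search}(c,r)$ is meant for the case $x^*\in B(c,r)$. It works in the chart $K_c$ with an ellipsoid $E=z+A\BB$, initially $E=\BB$. It repeatedly executes the first applicable step below, until it stops with a list of \emph{children}.

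\begin{enumerate}
\item If $\operatorname{vol}E<\omega_n(Re^{-2r-2})^n$, stop with no children.

\item If $z+2\mu A\BB\not\subset(1-\eta)\BB$, choose a unit vector $\nu$ with $\langle z,\nu\rangle+2\mu\ell>1-\eta$, where $\ell=|A^T\nu|$.
\begin{enumerate}
\item If $2\mu\ell\ge\eta$, cut $E$ by the half-space $\langle\,\cdot-z,\nu\rangle\le4\mu\ell$, which contains $\BB$. No measurement is needed.
\item Otherwise stop with the single child $\exp_c(t\nu)$, where $\tanh t=1-5n\eta$.
\end{enumerate}

\item If some semiaxis of $E$ is less than $\lambda=Re^{-r-3\rho-11}$, stop with no children.

\item If $r>r_*+2\rho$ and at most $m$ semiaxes exceed $\eta$, let $\Pi$ be the affine subspace through $z$ spanned by the $m$ longest axes. Let $\Theta$ be the set of unit vectors within $3\eta$ of $\Pi$, and let $\{\theta_i\}$ be a maximal $e^{-\rho}$-separated subset of $\Theta$. Stop with the children $c$ and $\exp_c(\rho\theta_i)$.

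\item Otherwise aim at the center of each cell of $E$ until a probe lands in that cell. Then cut $E$ as in Lemma \ref{cut}.
\end{enumerate}

For each child $c'$ we call $\textsc{Search}(c',r-\rho+C_0)$, unless this radius is negative. The algorithm starts with $\textsc{Search}(o,D)$ and returns the best probe seen. The radius drops by $\rho-C_0\ge\rho/2\ge1$ at each level, so there are at most $D+1$ levels.

\subsection{Correctness}
Suppose that the algorithm ends and that no probe was successful. Put $T=B(x^*,R)$. Every probe has a larger cost than every point of $T$. By Lemma \ref{cut}, $E\supset K_c(T)$ at all times in every call.

Say that a call is \emph{good} if $x^*\in B(c,r)$. We show that every good call makes a good call on the next level. The first call is good and the number of levels is finite, so this is a contradiction.

\emph{A good call does not stop in Step 1.} This follows from \eqref{ball}, because $T\subset B(c,r+1)$.

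\emph{A good call does not stop in Step 3.} At this step $|z|\le1-\eta$, so $z=K_c(x)$ with $d(c,x)\le\rho+1$. Let $s=d(x,x^*)\le r+\rho+1$ and $\sigma=Re^{-s}$. We claim that the convex hull of $x$ and $T$ contains a ball of radius $\sigma$ inside $B(x,4)$.

For $s\le3$, take $B(x^*,\sigma)$. For $s>3$, center the ball at distance one from $x$ on the geodesic to $x^*$. Seen from $x$, the sine of its angular radius is
\[
\frac{\sinh\sigma}{\sinh1}\le\sigma\le\frac{\sinh R}{\sinh s},
\]
and the last quantity is the sine of the angular radius of $T$. The ball also lies within distance $2\le s-R$ of $x$. So each of its points lies between $x$ and a point of $T$, which proves the claim.

Since $E$ is convex, \eqref{ball} shows that $E$ contains a Euclidean ball of radius $\sigma e^{-2\rho-10}\ge\lambda$. So every semiaxis is at least $\lambda$.

\emph{Step 2(b).} Here $\ell<4n\eta$. So $E$ lies in the half-space $\langle\cdot,\nu\rangle\ge1-5n\eta=\tanh t$, and $t\ge\rho-\frac12\log(5n)$. The child $c'$ is the point of this half-space closest to $c$. The law of cosines gives
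\[
\cosh r\ge\cosh t\,\cosh d(c',x^*).
\]
Hence $d(c',x^*)\le r-t+\log4\le r-\rho+C_0$.

\emph{Step 4.} Write $x^*=\exp_c(t\theta)$ with $|\theta|=1$ and $0\le t\le r$. If $t<\rho$, then $t\le r-\rho$ and the child $c$ gives a good call. If $t\ge\rho$, then $|\theta-K_c(x^*)|\le2\eta$. As $E$ lies within $\eta$ of $\Pi$, we have $\theta\in\Theta$, and $|\theta-\theta_i|\le e^{-\rho}$ for some $i$. The distance $d_i$ between $\exp_c(\rho\theta)$ and $\exp_c(\rho\theta_i)$ satisfies
\[
\sinh(d_i/2)=\tfrac12|\theta-\theta_i|\sinh\rho\le\tfrac14 .
\]
So $d_i\le1$, and $x^*$ is within $r-\rho+1$ of the child $\exp_c(\rho\theta_i)$.

\subsection{The number of measurements}
The estimates in this subsection hold for every call, good or not.

\emph{Number of children.} In Step 4, split each $\theta\in\Theta$ into its component $\theta_\parallel$ along the direction space of $\Pi$ and its orthogonal component $\theta_\perp$. Over $\Theta$, the vector $\theta_\perp$ varies by at most $6\eta$. Hence $|\theta_\parallel|^2$ varies by at most $12\eta$, and $|\theta_\parallel|$ by at most $\sqrt{12}\,e^{-\rho}$. So $\Theta$ lies within $Ce^{-\rho}$ of an $(m-1)$-sphere of radius at most one. By a packing argument, every call has at most $C_1e^{(m-1)\rho}$ children, where $C_1\ge1$ depends only on $n$. A call with $r\le r_*+2\rho$ has at most one child.

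\emph{Cost of one call.} By Step 1 and Lemma \ref{shallow}, a call makes at most $C\Gamma$ cuts. Consider an attempt in Step 5, with nominal point $x$. Let $\ell_1,\dots,\ell_n$ be the semiaxes of $E$. The cell lies in $(1-\eta)\BB$, where $ds\le|dz|/\eta$ by \eqref{klein}. So its intersection with $K_c(B(x,a))$ contains an ellipsoid with semiaxes $\min\{\delta\ell_i,\eta a\}$. On $B(x,a)$ the probe has density at least $1/(Ca^n)$ with respect to hyperbolic volume. The attempt therefore lands with probability at least
\[
\frac1C\prod_{i=1}^n\min\{\delta\ell_i/a,\ \eta\}.
\]
By Step 3, $\ell_i/a\ge e^{-(r-r_*)-3\rho-11}$ for every $i$. If $r\le r_*+2\rho$, each factor is at least $\delta e^{-5\rho-11}$. Otherwise, since Step 4 did not apply, at least $m+1$ factors are at least $\delta\eta$, and at most $k$ others remain. In both cases the expected number of measurements in the call is at most
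\begin{equation}\label{call}
C\Gamma\exp\big(k\max\{0,r-r_*\}+5n\rho\big).
\end{equation}

\emph{Summation.} The calls on level $j$ have radius $D-j(\rho-C_0)$. Let $j_*$ be the first $j$ for which this radius is at most $r_*+2\rho$. For $j\le j_*$, the maximum in \eqref{call} equals $\Delta-j(\rho-C_0)$. In particular $j_*\le2\Delta/\rho$. The expected cost of level $j\le j_*$ is at most
\begin{equation}\label{level}
C\Gamma\,e^{k\Delta+5n\rho}\,\Big(C_1e^{kC_0}e^{(m-1-k)\rho}\Big)^j .
\end{equation}
There is no branching from level $j_*$ on, so the bound for level $j_*$ also holds for all later levels.

If $n$ is odd, then $m-1-k=-1$. Take for $\rho$ a constant so large that the bracket in \eqref{level} is at most one. If $n$ is even, then $m-1-k=0$. Take $\rho=2C_0+\sqrt\Delta$, so that $j_*\le2\sqrt\Delta$.

Summing over at most $D+1\le2\Gamma$ levels bounds the expected total by $C\Gamma^2e^{k\Delta}$ for odd $n$, and by $C\Gamma^2e^{k\Delta+C\sqrt\Delta}$ for even $n$. Stop the algorithm after twice this number of measurements. By Markov's inequality it has ended with probability at least $1/2$, and in that case its best probe is successful. \qed

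\section{Proof of Theorem \ref{dim}}\label{Adim}

(i) Let $\bar J$ be the convolution of $J$ with the probability density proportional to $\max\{0,a^2-|v|^2\}$. Then $\bar J$ is convex, $J\le\bar J$ by Jensen's inequality, and $\bar J(x^*)\le J^*_a$. Integration by parts gives, for a uniform dither $v$,
\[
\nabla\bar J(x)=\frac{n+2}{a^2}\,\mathbb E\big[J(x+v)\,v\big].
\]
So the projected loop \eqref{loop} is stochastic gradient descent for $\bar J$, with unbiased gradient estimates of norm at most $(n+2)L/a$. With $x_1=o$ and a suitable constant step, the standard estimate \cite{FKM} for the average $\hat x$ of $N$ iterates is
\[
\mathbb E\,\bar J(\hat x)-\min_{B(o,15)}\bar J\le\frac{15(n+2)L}{a\sqrt N}.
\]
By Markov's inequality, $N\ge(30(n+2)L/(a\eps))^2$ suffices.

(ii) Take $D=15$ and $R=a$ in Lemma \ref{hide}. On $B(o,17)$ we have $q^2\le L$, so $q^2$ and all the $J_\theta$ belong to $\mathcal C(\Hy^n)$. By \eqref{near} and \eqref{succ}, $(N+1)e^{-2k}\ge1/2$. It remains to note that $2k\ge n-2$. \qed

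\section{Proof of Theorem \ref{spd}}\label{Aspd}

Let $S\subset\PP_l$ consist of the block diagonal matrices with blocks of orders $2$ and $l-2$. Let $S_0\subset S$ consist of the matrices $\operatorname{diag}(X,I)$ with $\det X=1$. Both are complete and totally geodesic. The submanifold $S_0$ is a hyperbolic plane of curvature $-1/2$ and is a Riemannian factor of $S$. Put
\[
r=d(\cdot,S),\qquad\zeta=d(\cdot,S_0),
\]
so that $r\le\zeta$. The functions $r$ and $\zeta$ are convex, and their squares are smooth.

The group $SL(2,\R)$ acts isometrically by congruence on the first block. It preserves $r$ and $\zeta$ and is transitive on $S_0$. Hence $\{\zeta\le2\}$ is compact modulo this group, and the first two derivatives of $\zeta^2$ are bounded there. We write $\mathcal R(\xi,\nu)=-g(\mathrm{Rm}(\xi,\nu)\nu,\xi)\ge0$, where $\mathrm{Rm}$ is the curvature tensor. At $I$ one has $\mathcal R(\xi,\nu)=\frac14\|[\xi,\nu]\|^2$, see \cite{He}.

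\begin{lemma}\label{curv}
There is $\gamma>0$ such that $r''/r+(\zeta^2)''\ge\gamma$ on $\{\zeta\le2,\ r>0\}$, in every unit direction.
\end{lemma}
\begin{proof}
Both terms are nonnegative. Suppose that their sum tends to zero along a sequence of unit vectors. Modulo $SL(2,\R)$, a subsequence converges to a unit vector $\xi$ at a point $y$, with $(\zeta^2)''=0$ in the direction $\xi$. We may assume that $y=e^Z$ with $Z\perp T_IS_0$.

The second variation formula gives
\[
\tfrac12(\zeta^2)''=\int_0^1\big(|\dot Y|^2+\mathcal R(Y,\dot\sigma)\big)\,dt .
\]
Here $\sigma(t)=e^{tZ}$, and $Y$ is the Jacobi field of the perpendiculars to $S_0$ with $Y(1)=\xi$. So $Y$ is parallel, and $Y(0)=\operatorname{diag}(U,0)$ commutes with $Z$, where $U$ is traceless of norm one. As $U^2=I/2$, the off-diagonal block of $Z$ vanishes. Thus $y\in S$, and $\xi$ is tangent to the factor $S_0$.

Let $\nu$ be any unit normal to $S$ at $y$. A block diagonal congruence moves $y$ to $I$ and $\xi$ to $\operatorname{diag}(U,0)$, and makes $\nu$ off-diagonal. The commutator formula then gives $\mathcal R(\xi,\nu)=1/8$.

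Now apply the second variation formula to the perpendiculars to $S$, with unit tangents $\nu$ and Jacobi fields $Y$. It gives $r''/r\ge\int_0^1\mathcal R(Y,\nu)\,dt$. Along our sequence $r\to0$, and $Y\to\xi$ uniformly because $\xi$ is tangent to $S$. Hence $\liminf r''/r\ge1/8$, a contradiction.
\end{proof}

\subsection{The costs}
Let $p\in S_0$ with $d(o,p)=D$. On the convex set $\{\zeta\le2\}$ define
\[
f=9-\zeta^2,\qquad t_p=\sqrt{1+d(\cdot,p)^2},\qquad h=Rf\,e^{-\kappa t_p},
\]
where $0<\kappa\le1$. We have $5\le f\le9$, $|t_p'|\le1$ and $0\le t_p''\le C$. Therefore $|h'|+|h''|\le Ch$ and
\[
h''/h\le C\kappa-(\zeta^2)''/9,
\]
with $C$ independent of $\kappa$, $D$ and $R$. Fix $\kappa$ so that $C\kappa\le\gamma/9$. Where $r\ge h$, Lemma \ref{curv} gives
\begin{equation}\label{rh}
r''-h''\ge h\,(r''/r-h''/h)\ge0 .
\end{equation}

Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. For a constant $\Lambda\ge2$ put
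\[
\varphi=r-h\,\chi\Big(\frac r{\Lambda h}\Big),\qquad G=\frac{\max\{0,\varphi\}^2}f .
\]
We claim that $G$ is convex if $\Lambda$ is large. Since $G$ is continuous and nonnegative, it suffices to check this where $\varphi>0$, that is, where $r>h$. There
\begin{equation}\label{G2}
G''=\frac2f\Big(\varphi'-\frac{\varphi f'}f\Big)^2+\frac{2\varphi\varphi''}f+\frac{\varphi^2(\zeta^2)''}{f^2}.
\end{equation}
For $h<r\le\Lambda h$ we have $\varphi=r-h$, and $G''\ge0$ by \eqref{rh}.

The same formula with $r$ in place of $\varphi$, together with Lemma \ref{curv}, gives
\begin{equation}\label{Q2}
(r^2/f)''\ge c\,(r^2+r'^2+rr'').
\end{equation}
For $r\ge2\Lambda h$ we have $G=r^2/f$. For $\Lambda h\le r\le2\Lambda h$, differentiation shows that the difference $E=r-\varphi$ satisfies
\[
|E|\le\frac r\Lambda,\qquad|E'|\le\frac C\Lambda(r+|r'|),\qquad|E''|\le\frac C\Lambda\Big(r+r''+\frac{r'^2}r\Big).
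\]
By \eqref{G2}, $G''$ then differs from $(r^2/f)''$ by at most $C\Lambda^{-1}(r^2+r'^2+rr'')$. In view of \eqref{Q2}, the claim holds for some $\Lambda$ that depends only on $l$.

Let $\eps=R^2e^{-2D}/(18(D+1))$ and define
\begin{align*}
J^0&=\max\{r^2/f,\ \zeta-1,\ d(o,\cdot)-D-1\},\\
J_p&=\max\{G,\ \zeta-1,\ d(o,\cdot)-D-1,\ \eps\,d(\cdot,p)\},
\end{align*}
where the first entries are omitted for $\zeta>2$. Since $G\le r^2/f\le4/5$, these entries are inactive near $\zeta=2$. So both costs are convex on $\PP_l$, and $J^0$ is minimized at $o$.

On $B(p,R)$ we have $r\le R\le8Re^{-\sqrt2}\le h$, so $J_p=\eps\,d(\cdot,p)$ there. Hence $p$ is the minimizer of $J_p$, and the successful points are exactly those of $B(p,R)$.

Finally, $J_p=J^0$ outside
\[
\Omega_p=\big\{r\le R\,(18\Lambda e^{-\kappa d(\cdot,p)}+e^{-D})\big\}.
\]
Indeed, $G=r^2/f$ at points outside $\Omega_p$ with $\zeta\le2$, so we need only check that $\eps\,d(\cdot,p)\le J^0$ outside $\Omega_p$. Where $d(o,\cdot)\le D+2$, this term is at most $R^2e^{-2D}/9$, which is below $r^2/f$ or $\zeta-1$. Elsewhere it is at most $d(o,\cdot)-D-1$.

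\subsection{The hitting probability}
For every $x$ and every $\lambda>0$,
\begin{equation}\label{tube}
\Pr\big(r(\exp_xv)\le\lambda\big)\le C\lambda/a .
\end{equation}
To see this, assume $\lambda\le a$. If the event is possible, then $B(x,a)$ lies in a ball of radius $3a$ centered on $S$, and a block diagonal congruence moves the center to $I$. Fermi coordinates show that $\{r\le\lambda\}$ meets this ball in volume at most $C\lambda a^{n-1}$, where $n=\dim\PP_l$. The probe has density at most $1/(\omega_na^n)$, because $\exp_x$ does not decrease volume. This proves \eqref{tube}.

Let $p$ be uniform on the circle of radius $D$ about $o$ in $S_0$. Two points of this circle that lie in $B(x,D/2)$ are at most $D$ apart. The angle $\alpha$ between them at $o$ then satisfies
\[
\sin\frac\alpha2\le\frac{\sinh(D/(2\sqrt2))}{\sinh(D/\sqrt2)}\le e^{-D/3}.
\]
So $\Pr(d(x,p)\le D/2)\le Ce^{-D/3}$ for every $x$. Together with \eqref{tube} this gives
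\[
\Pr(\exp_xv\in\Omega_p)\le C\,\frac Ra\,\big(e^{-\kappa D/2}+e^{-D/3}\big).
\]
Since $R\le D/2$, any fixed point lies in $B(p,R)$ with probability at most $Ce^{-D/3}$. The coupling of Appendix \ref{Alow}, with reference cost $J^0$, now bounds the success probability by $C(N+1)(R/a)e^{-cD}$. The theorem follows. \qed

\begin{thebibliography}{99}

\bibitem{AKP} M.~Abdelgalil, M.~Krsti\'c, and J.~I. Poveda. Stochastic Lie-bracket approximations for zeroth-order optimization on manifolds. arXiv:2609.38069, 2026.

\bibitem{BH} M.~R. Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem{Cr} C.~Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

\bibitem{CB22} C.~Criscitiello and N.~Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In \emph{Conference on Learning Theory}, 2022.

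\bibitem{CB23} C.~Criscitiello and N.~Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. In \emph{Conference on Learning Theory}, 2023. arXiv:2306.02959.

\bibitem{CMB} C.~Criscitiello, D.~Mart\'inez-Rubio, and N.~Boumal. Open problem: Polynomial linearly-convergent method for geodesically convex optimization? In \emph{Conference on Learning Theory}, 2023.

\bibitem{DSJE} H.-B. D\"urr, M.~S. Stankovi\'c, K.~H. Johansson, and C.~Ebenbauer. Extremum seeking on submanifolds in the Euclidian space. \emph{Automatica}, 50, 2014.

\bibitem{FKM} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2005.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

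\bibitem{HM} L.~Hamilton and A.~Moitra. No-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657, 2021.

\bibitem{He} S.~Helgason. \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}. Academic Press, 1978.

\bibitem{HS} H.~Hu and D.~Simchi-Levi. A polynomial linearly-convergent ellipsoid search algorithm for Riemannian optimization on locally symmetric manifolds. arXiv:2612.25727, 2026.

\bibitem{KNTM} S.~Z. Khong, D.~Ne\v{s}i\'c, Y.~Tan, and C.~Manzie. Unified frameworks for sampled-data extremum seeking control: Global optimisation and multi-unit systems. \emph{Automatica}, 49, 2013.

\bibitem{KW} M.~Krsti\'c and H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. \emph{Automatica}, 36:595--601, 2000.

\bibitem{LBM} J.~Li, K.~Balasubramanian, and S.~Ma. Stochastic zeroth-order Riemannian derivative estimation and optimization. arXiv:2003.11238, 2020.

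\bibitem{MK} C.~Manzie and M.~Krsti\'c. Extremum seeking with stochastic perturbations. \emph{IEEE Trans. Automatic Control}, 54, 2009.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{OP} D.~E. Ochoa and J.~I. Poveda. Model-free optimization on smooth compact manifolds: Overcoming topological obstructions using zeroth-order hybrid dynamics. arXiv:2212.03321, 2022.

\bibitem{Pr} V.~Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. \emph{Mathematical Notes}, 59, 1996.

\bibitem{Ra} J.~G. Ratcliffe. \emph{Foundations of Hyperbolic Manifolds}. Springer, third edition, 2019.

\bibitem{TNM} Y.~Tan, D.~Ne\v{s}i\'c, and I.~Mareels. On non-local stability properties of extremum seeking control. \emph{Automatica}, 42:889--903, 2006.

\bibitem{TDNT} F.~Taringoo, P.~M. Dower, D.~Ne\v{s}i\'c, and Y.~Tan. Optimization methods on Riemannian manifolds via extremum seeking algorithms. arXiv:1412.2841, 2014.

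\bibitem{TP} A.~R. Teel and D.~Popovi\'c. Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming. In \emph{American Control Conference}, pages 2394--2399, 2001.

\bibitem{WTHWS} X.~Wang, Z.~Tu, Y.~Hong, Y.~Wu, and G.~Shi. Online optimization over Riemannian manifolds. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.

\end{thebibliography}
\end{document}
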